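# A Short Proof of Completeness for Passive Learning of Event-recording Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** LEAP is a state-merging algorithm, due to Majumdar, Mukherjee and Raskin, that builds an event-recording automaton (ERA) from positive and negative symbolic timed words. Its authors proved that every ERA-recognizable language has a finite characteristic sample from which LEAP recovers it. We give a short, self-contained proof of this theorem. It covers all of their characteristic samples and retains the single-exponential size bound. The clocks are dealt with before any merge is considered, and one induction then describes the entire run. We also shorten the proof of their NP-completeness theorem, using an automaton with one state.

## 1 Introduction

A passive learner receives a fixed collection of good and bad behaviours and must propose a model that explains them. Agreement with the data is a weak guarantee, since a list of the good behaviours already achieves it. Following Gold [9], one also asks for *completeness*: each target language should have a finite sample that forces the right answer.

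Event-recording automata [2] are timed automata [1] with one clock per event, measuring the time since that event last happened. Majumdar, Mukherjee and Raskin [13] introduced the learner LEAP for this model and proved it complete. This paper simplifies their proof.

**Where time enters.** Take two events $a,b$ and the one-letter symbolic word $(a,\ x_a=0\wedge x_b=1)$. It describes no timed word, because the two clocks are equal when the first event occurs. As a negative example it would constrain an untimed learner, whereas LEAP would ignore it.

On region words, which are the words used in characteristic samples, such inconsistent examples are the only difference between the timed and untimed merge tests. In [13] they count, vacuously, as members of every timed language, so they are never negative. We use this convention to remove clocks from the analysis of merging altogether.

**Context and contributions.** The completeness proof in [13, Section 5] maintains five invariants simultaneously. Two of them require inner inductions on how often a run crosses a newly added transition. Finiteness of the sample is derived from a normal form for ERA established in [10].

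Our proof (Section 5) replaces the analysis of runs by a condition on individual transitions, which is plainly preserved when two equivalent states are identified. It replaces the normal form by elimination of variables from difference constraints. It relies on no earlier result about learning or timed automata. Section 4 gives a short proof of the other principal result of [13], the NP-completeness of the intersection problem behind the merge test. Sections 2 and 3 fix the definitions and the algorithm.

**Related works.** Shortest prefixes, kernels and the two conditions on a characteristic sample come from the RPNI algorithm of Oncina and García [14]. So does the plan of showing that the successful merges are exactly the correct ones; see Dupont and Miclet [8] for an account of state merging through quotients of the prefix tree. Our induction is a version of this classical argument. RPNI has also been extended to infinite words [5], data languages [4] and symbolic automata [11].

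Grinchtein, Jonsson and Leucker [10] learn ERA by reading them as finite automata over guarded letters. Regularity of the set of consistent region words is derived from their work in [12, Lemma 8]. Our counting argument is a direct form of the zone technique [7, 10]. For general timed automata, NP-completeness of membership for untimed traces is due to Alur, Kurshan and Viswanathan [3]. What we contribute is the short route from these ideas to the theorems of [13].

## 2 Preliminaries

Fix an alphabet $\Sigma$ of $k\ge1$ events and an integer $K\ge1$.

**Timed words and clocks.** A *timed word* is a sequence $(\sigma_1,t_1)\cdots(\sigma_\ell,t_\ell)$ with $\sigma_i\in\Sigma$ and real times $0=t_0\le t_1\le\dots\le t_\ell$. At position $i$, the clock $x_\sigma$ has value $t_i-t_j$. Here $j<i$ is the last earlier position carrying $\sigma$, or $j=0$ if there is none.

**Constraints.** A *guard* is a conjunction of conditions $x=c$, $c<x<d$ and $x>K$, with $c,d\in\{0,\dots,K\}$. The empty conjunction is $\top$. A guard is *simple* if it places each clock in exactly one of the $2K+2$ sets
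$$\{0\},\ (0,1),\ \{1\},\ \dots,\ \{K\},\ (K,\infty).$$
The simple guards partition the clock valuations, and every guard defines a union of blocks of this partition.

**Event-recording automata.** A *$K$-ERA* $A$ is a finite automaton with one initial state whose transitions carry *labels* $(\sigma,g)$, made of an event and a guard. Such a transition can read the event $\sigma$ when the clock values satisfy $g$. We write $L(A)$ for the set of accepted timed words. The automaton is *deterministic*, or a *$K$-DERA*, if distinct transitions with the same source and event have disjoint guards.

**Symbolic words and region words.** A *symbolic word* $w$ is a sequence of labels. The set $[\![w]\!]$ consists of the timed words that have the events of $w$ and satisfy its guards, position by position. We call $w$ *consistent* if $[\![w]\!]\ne\emptyset$.

Let $\Gamma$ be the set of labels with a simple guard, so that $|\Gamma|=k(2K+2)^k$. Words over $\Gamma$ are *region words*. Each timed word $\tau$ belongs to $[\![u]\!]$ for exactly one region word $u$, denoted $\rho(\tau)$.

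A $K$-ERA $A$ is also an ordinary automaton over $\Gamma$: let a transition labelled $(\sigma,g)$ read each $(\sigma,r)\in\Gamma$ such that $r$ implies $g$. We write $W(A)\subseteq\Gamma^*$ for the language of this ordinary automaton.

**Lemma 1.** *A timed word $\tau$ lies in $L(A)$ if and only if $\rho(\tau)\in W(A)$.*

*Proof.* A valuation satisfying a simple guard $r$ satisfies $g$ exactly when $r$ implies $g$. Hence $\tau$ and $\rho(\tau)$ have the same runs. ∎

## 3 The passive learning algorithm LEAP

We recall the algorithm from [13, Section 3].

### 3.1 Order between symbolic words

Labels are totally ordered, with their events compared first. Words are ordered by length and then lexicographically. This order is written $\prec$. Note that $u\prec v$ implies $u\alpha\prec v\alpha$ for every label $\alpha$.

### 3.2 The algorithm

The input is a pair $(S_+,S_-)$ of finite sets of symbolic words, such that no timed word is described on both sides. LEAP starts from the *prefix tree* of $S_+$. This automaton has the initial state $q_\varepsilon$, a state $q_u$ for each prefix $u$ of a positive word, and the transitions $q_u\xrightarrow{\alpha}q_{u\alpha}$. The state $q_u$ accepts if $u\in S_+$. We call $u$ the *name* of $q_u$.

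Initially only $q_\varepsilon$ is *red*. The non-red successors of red states are *blue*. Each blue state has a single incoming transition and is the root of a tree of non-red states, which can be entered only through that root.

While a blue state exists, LEAP takes the blue state $q_v$ with the least name. It merges $q_v$ into a red state for which the merge is allowed. If there is none, it *promotes* $q_v$ to red.

**Procedure merge.** To merge $q_v$ into $q_u$, redirect the transition entering $q_v$ to $q_u$, and fold the tree below $q_v$ into the automaton. That is, $q_u$ absorbs $q_v$. Recursively, when two identified states both have an $\alpha$-successor, the successor of the absorbed state is absorbed by the other successor. An absorbing state keeps its name and colour and inherits the outgoing transitions of the absorbed state. It accepts if either state did.

The merge is *allowed* if the resulting automaton $A$ satisfies $L(A)\cap[\![w]\!]=\emptyset$ for all $w\in S_-$.

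We shall use two immediate features of this procedure.

* **(M1)** A merge identifies $q_v$ with $q_u$, and then identifies pairs of successors of one state on one label until no such pair remains. In particular, accepted words stay accepted and all states stay reachable.
* **(M2)** Only $q_v$ and states below it are absorbed. Hence every path from $q_\varepsilon$ that avoids $q_v$ is left as it was.

## 4 Complexity results

The *intersection non-emptiness problem* asks, for an ERA $A$ and a symbolic word $w$, whether $L(A)\cap[\![w]\!]\neq\emptyset$. Here $\Sigma$ and $K$ are part of the input. Section 5 does not depend on this section.

**Theorem 2** ([13, Section 4])**.** *Intersection non-emptiness is NP-complete for ERA and for DERA.*

*Proof.* For membership, we guess, as in [13], a path of $A$ from the initial state to an accepting state that carries the events of $w$. The guards of the path and of $w$, together with $0\le t_1\le t_2\le\cdots$, form a system of strict and non-strict linear inequalities in the timestamps. Solvability of such a system is decidable in polynomial time [15].

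For hardness we reduce from 3-SAT [6]. Let $\varphi$ have variables $p_1,\dots,p_n$ and clauses $c_1,\dots,c_m$. Take these as the events, and put
$$w_\varphi=(p_1,\top)\cdots(p_n,\top)(c_1,\top)\cdots(c_m,\top).$$
The automaton $A_\varphi$ has one state, which accepts, and the following loops:

* $(p_i,\ x_{p_i}=i-b)$, for each $i$ and each $b\in\{0,1\}$;
* $\bigl(c_j,\ x_{c_j}=n\wedge\bigwedge_{p_i\text{ in }c_j}x_{p_i}=n-i+b_i\bigr)$, for each $j$ and each of the at most eight assignments $(b_i)$ to the variables of $c_j$ that satisfy $c_j$.

Distinct loops on one event disagree on the value of some clock, so $A_\varphi$ is deterministic.

No event repeats in $w_\varphi$, so when an event occurs its own clock shows the absolute time. The loops therefore force $p_i$ to occur at time $i-b_i$ and all clauses to occur at time $n$. These times are nondecreasing for every $(b_i)\in\{0,1\}^n$. At time $n$ we have $x_{p_i}=n-i+b_i$, so $c_j$ can be read exactly when $(b_i)$ satisfies it. Thus the intersection is non-empty if and only if $\varphi$ is satisfiable. ∎

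All constants are at most $n$, so hardness holds with unary constants. The hard instances also arise in actual runs of LEAP.

**Corollary 3.** *Deciding whether a merge tried by LEAP is refused is NP-complete.*

*Proof.* For membership, perform the merge, guess a negative word and apply Theorem 2.

For hardness, add a new greatest event $e$. Let $S_+$ consist of $\varepsilon$, $(e,\top)$ and the labels of $A_\varphi$ as one-letter words. Let $S_-=\{w_\varphi(e,\top)(e,\top)\}$. The prefix tree is a star whose $e$-leaf is treated last. Until then no accepted word contains two $e$'s, so every other leaf is merged into the root. The last merge produces $A_\varphi$ with an extra loop $(e,\top)$. It is refused exactly when $\varphi$ is satisfiable. ∎

## 5 Completeness of LEAP

This section proves the main theorem. Characteristic sets are introduced in Definition 6.

**Theorem 4** ([13, Section 5])**.** *Let $L$ be recognized by a $K$-ERA over $k$ events.*

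1. *There is a finite characteristic set for $L$. If $L$ is recognized by a $K$-DERA with $n$ states, there is one of total length at most $n^4\,2^{O(k^2\log(K+1))}$.*
2. *On every characteristic set for $L$, LEAP returns a $K$-DERA $A$ with $L(A)=L$.*

Fix a $K$-ERA $T$ recognizing $L$, and set
$$R=\{u\in\Gamma^*:\ [\![u]\!]\subseteq L\}.$$
By Lemma 1,
$$u\notin R\iff u\text{ is consistent and }u\notin W(T).\tag{1}$$
In particular, $\tau\in L$ if and only if $\rho(\tau)\in R$. Hence any $K$-ERA $A$ with $W(A)=R$ recognizes $L$.

A *sample for $L$* is a pair of finite sets $S_+\subseteq R$ and $S_-\subseteq\Gamma^*\setminus R$. Its negative words are consistent by (1). So on such a sample, Lemma 1 gives
$$\text{a merge producing }A\text{ is allowed}\iff W(A)\cap S_-=\emptyset.\tag{2}$$

The *tail* of $u\in\Gamma^*$ is $\{w: uw\in R\}$. Write $u\equiv v$ if $u$ and $v$ have the same tail. This is the Nerode equivalence of $R$: it is preserved by appending a letter, and $R$ is a union of its classes.

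**Lemma 5.** *The number $N$ of classes of $\equiv$ is finite. If $T$ is deterministic with $n$ states, then $N\le 1+(n+1)\,|\Gamma|\,(4K+2)^{(k+1)^2}$.*

*Proof.* Let $u\in\Gamma^*$ have length $\ell\ge1$. Let $B$ be the set of clocks that its last guard confines to $[0,K]$. Let $Z(u)\subseteq[0,K]^B$ be the set of valuations of $B$ that occur at the last position of words in $[\![u]\!]$.

Suppose that $u$ and $u'$ reach the same set of states of $T$, end in the same letter, and have $Z(u)=Z(u')$. We show that $u\equiv u'$. Let $uw\notin R$. By (1), neither $uw$ nor $u'w$ is in $W(T)$, and there is some $\tau\in[\![uw]\!]$. Replace the first $\ell$ events of $\tau$ by a word of $[\![u']\!]$ with the same final valuation of $B$, keeping all later delays. Each later clock value is either unchanged, or above $K$ both before and after the replacement. So $u'w$ is consistent, and $u'w\notin R$. By symmetry, $u\equiv u'$.

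It remains to count the sets $Z(u)$ for a given last letter. Put $y_j=t_\ell-t_j$ for $0\le j\le\ell$, so that $y_\ell=0$. The guards of $u$ and the order of the timestamps are *difference constraints* on these variables, that is, inequalities $z-z'<c$ or $z-z'\le c$ with $c\in\mathbb Z$. The final value of each $x\in B$ equals some $y_j$, which is expressed by two more difference constraints.

Now eliminate $y_0,\dots,y_{\ell-1}$ by the Fourier–Motzkin method. A value for $y$ exists exactly when each of its lower bounds is compatible with each of its upper bounds. The bounds $z-y\le c$ and $y-z'\le c'$ are compatible when $z-z'\le c+c'$, with strict inequality if either bound is strict. Thus $Z(u)$ is defined by difference constraints on $B\cup\{0\}$.

Inside $[0,K]^B$, one constraint with $|c|\le K$ suffices for each ordered pair. This leaves at most $(4K+2)^{(k+1)^2}$ possible sets. Finally, there are finitely many sets of states of $T$, and at most $n+1$ of them occur when $T$ is deterministic. The word $\varepsilon$ contributes at most one more class. ∎

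Clocks play no further role. Call a word *live* if its tail is non-empty, and let $\hat u$ be the $\prec$-least word equivalent to $u$. The *shortest prefixes* and the *kernel* are
$$\mathrm{SP}=\{\hat u: u\text{ is live}\},\qquad \mathrm{Ker}=\{v\in\{\varepsilon\}\cup\mathrm{SP}\cdot\Gamma:\ v\text{ is live}\}.$$
If $u\alpha\in\mathrm{SP}$, then $u\in\mathrm{SP}$, since otherwise $\hat u\alpha$ would be a smaller word equivalent to $u\alpha$. So $\mathrm{SP}$ is prefix-closed, and $\mathrm{SP}\subseteq\mathrm{Ker}$.

**Definition 6** (characteristic set)**.** A sample for $L$ is *characteristic* if:

* **(i)** each $v\in\mathrm{Ker}$ is a prefix of a word of $S_+$, and $\mathrm{Ker}\cap R\subseteq S_+$;
* **(ii)** for all $u\in\mathrm{SP}$ and $v\in\mathrm{Ker}$ with $u\not\equiv v$, there is a $w$ such that one of $uw,vw$ lies in $S_+$ and the other in $S_-$.

Every sample for $L$ that contains a characteristic set is itself characteristic. The definition in [13] also counts the least non-live word, if there is one, as a shortest prefix. That only adds requirements, so Theorem 4(2) covers all the characteristic sets of [13].

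Our invariant is the following local condition. An automaton with states named by region words, and with initial state $q_\varepsilon$, is *faithful* if

* each transition $q_u\xrightarrow{\alpha}q_v$ satisfies $u\alpha\equiv v$, and
* each accepting state has its name in $R$.

The prefix tree of a sample for $L$ is faithful.

**Lemma 7.** *If $A$ is faithful, then $W(A)\subseteq R$. If moreover $u\equiv v$, then merging $q_v$ into $q_u$ produces a faithful automaton.*

*Proof.* Following a path one transition at a time shows that a word leading to $q_s$ is equivalent to $s$. This gives the first claim.

Identifying two states with equivalent names preserves faithfulness, because both conditions depend only on the classes of the names. In a faithful automaton, any two $\alpha$-successors of $q_s$ have names equivalent to $s\alpha$. So every identification in (M1) is of this kind. ∎

*Proof of Theorem 4.* **Part 1.** For each $v\in\mathrm{Ker}$, put a shortest extension $vw\in R$ into $S_+$. For each pair $u,v$ in (ii), choose a shortest $w$ lying in exactly one of their tails, and add $uw$ and $vw$ to the appropriate sides. This sample is characteristic, and it is finite by Lemma 5.

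As $\mathrm{SP}$ is prefix-closed and has at most $N$ elements, there are at most $1+N|\Gamma|$ kernel words, each of length at most $N$. Each chosen $w$ has length less than $N^2$: if a class, or a pair of classes, repeated along $w$, we could shorten it. The total length is therefore $O(|\Gamma|N^4)$, and Lemma 5 gives the stated bound.

**Part 2.** If $R=\emptyset$, then $S_+$ and $L$ are empty, and LEAP correctly returns one rejecting state. Otherwise, list the kernel as $\varepsilon=v_0\prec v_1\prec\dots\prec v_m$. We show by induction on $i\le m$ that after $i$ iterations:

* **(a)** the automaton is faithful;
* **(b)** the red states are the $q_u$ with $u\in\mathrm{SP}$ and $u\preceq v_i$;
* **(c)** for each kernel word $u\alpha$, there is an $\alpha$-transition from $q_u$, which leads to $q_{\widehat{u\alpha}}$ if $u\alpha\preceq v_i$ and to $q_{u\alpha}$ otherwise.

The prefix tree satisfies these for $i=0$, by (i). Assume that they hold for $i$.

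*The next blue state.* A red state $q_u$ has no transitions beyond those in (c). Indeed, every name is live, so by (a) a transition on $\alpha$ makes $u\alpha$ live, and hence a kernel word. The blue states are therefore the $q_{u\alpha}$ with $u\alpha\in\mathrm{Ker}$ and $u\preceq v_i\prec u\alpha$. If $i=m$, there are none and LEAP stops. Otherwise the least one is $q_v$ with $v=v_{i+1}$, because deleting the last letter of $v$ gives an earlier kernel word.

*A merge of $q_v$ into a red state $q_u$ is allowed if and only if $u\equiv v$.* If $u\equiv v$, it is allowed by Lemma 7 and (2). Suppose that $u\not\equiv v$, and take $w$ as in (ii). By (c) and prefix-closure of $\mathrm{SP}$, the words $u$ and $v$ lead to $q_u$ and $q_v$. After the merge they lead to the same state of an automaton that is deterministic over $\Gamma$. The positive one of $uw,vw$ is still accepted, so the negative one is accepted too. By (2), the merge is refused.

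*The iteration.* If $v\in\mathrm{SP}$, no red name is equivalent to $v$, so $q_v$ is promoted. Since $\hat v=v$, statements (a)–(c) hold for $i+1$.

If $v\notin\mathrm{SP}$, then $\hat v\in\mathrm{SP}$ is an earlier kernel word. So $q_{\hat v}$ is red, and it is the only red state with a name equivalent to $v$. LEAP merges $q_v$ into it. Lemma 7 gives (a), and the red states do not change. The transition that entered $q_v$ now enters $q_{\hat v}$, as (c) requires. The path of any other kernel word $s$ visits only states named in $\mathrm{SP}\cup\{s\}$. It avoids $q_v$, so (M2) preserves the other transitions in (c). This completes the induction.

The output $A$ thus has the states $q_u$ for $u\in\mathrm{SP}$ and the transitions $q_u\xrightarrow{\alpha}q_{\widehat{u\alpha}}$ for $u\alpha\in\mathrm{Ker}$. It is a $K$-DERA, because distinct simple guards are disjoint. All prefixes of a word $w\in R$ are live, so $w$ leads to $q_{\hat w}$. This state accepts, since $\hat w\in\mathrm{Ker}\cap R\subseteq S_+$. Hence $R\subseteq W(A)$, and Lemma 7 gives the reverse inclusion. So $W(A)=R$ and $L(A)=L$. ∎

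## 6 Discussion and future works

The proof identifies the output as well as its language. When $R\neq\emptyset$, LEAP returns the minimal DFA of $R$ with its rejecting sink, if any, removed. The result depends neither on the characteristic set nor on the order in which red states are tried.

As in [13], the characteristic sets here consist of region words. With coarser guards, a negative example can meet the timed language without labelling any path, so (2) is no longer available. Majumdar, Mukherjee and Raskin ask whether such guards permit characteristic sets of polynomial size. Our argument does not settle that question.
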